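# OPTIMAL OFFLINE BUDGETS FOR SMOOTH DECISION PROBLEMS WITH COVARIATES AND A GIVEN CURVATURE MATRIX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In online decision making with covariates, all simulation is done before the covariates are observed. We determine how many simulation calls are needed to guarantee an optimality gap of $\varepsilon$ at every covariate value. The objective has bounded derivatives of order $q\ge3$, and its Hessian in the decision is within a constant factor of a known positive definite matrix, which may be arbitrarily ill-conditioned. Either the feasible set is a polytope or the optimal solutions are interior. For $\varepsilon$ below a constant multiple of the smallest eigenvalue, the minimax budget is given by an explicit product over the eigenvalues. This holds for exact outputs and for Gaussian noise, up to factors independent of the matrix, the accuracy and the noise level. With $p$ decision variables, $d$ covariates and exact outputs, the worst matrix requires order $\varepsilon^{-\gamma}$ calls, where $\gamma=q^{-1}\sum_{j=0}^{p+d-1}(1-2/q)^{\lfloor j/d\rfloor}$. The optimal algorithm learns the objective only near the graph of the optimal solution.

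## 1 INTRODUCTION

Simulation models are often too slow to be optimized at the moment a decision is needed. When the decision depends on covariates that are revealed only at that moment, one may simulate in advance and store a rule that maps covariates to decisions. This is the offline-simulation-online-application framework of Hong and Jiang (2019). Its basic question is how much offline simulation a reliable rule requires.

There are two standard ways to build the rule. The first fits the objective and optimizes the fit online (Hannah et al. 2010; Bertsimas and McCord 2019). The second solves the problem at design points and fits the optimal solution. Luo et al. (2024) set out to understand the difference between the two. For strongly convex problems with $p$ decision variables and $d$ covariates, they bound the gap of the second approach on an $n$-point grid by $O(p^2n^{-2/d})$ for the nearest neighbor and by $O(p^2n^{-2(q-1)/d})$ for kernel ridge regression. They conclude that the approach suits problems with large $p$. Lin et al. (2025) extend the analysis to inexact solutions computed from noisy simulations.

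Related rates are known for parametric optimization. Giesen et al. (2012) show that order $\varepsilon^{-1/2}$ stored solutions are sufficient, and in general necessary, when the objective is concave in a scalar parameter. Liu and Grigas (2023) and Dong et al. (2025) use smoothness to compute solution paths faster under strong convexity. Pan et al. (2026) give upper and lower bounds on the memory of nearest-neighbor warm starts, with exponents free of $p$. Akhavan et al. (2024) find minimax regret rates for convex bandits with Hölder continuous dependence on the context.

The fast rates in this literature treat the strong convexity modulus as a constant. However, a problem with many decision variables often has curvatures of very different sizes, for instance because its variables are nearly substitutes. The hidden constant may then dominate the rate. To our knowledge, the required budget has not been determined as a function of these curvatures.

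In this paper we determine it for objectives with bounded derivatives of order $q\ge3$ whose Hessians are comparable to a known matrix $A$, assuming a polytope or interior solutions. Let $1\ge\lambda_1\ge\dots\ge\lambda_p>0$ be the eigenvalues of $A$. Put $\lambda_i=1$ for $i\le0$ and $\lambda_i=0$ for $i>p$, and define

$$M_A(\delta)=\prod_{i=1}^{p+d}\min\Big\{\mu_i^{-1/q},\ \Big(\frac{\mu_{i-d}}{\mu_i}\Big)^{1/2}\Big\},\qquad \mu_i=\max\{\lambda_i,\delta\}. \tag{1}$$

We obtain three results.

1. For $\varepsilon$ below a constant multiple of $\lambda_p$, the minimax budget with exact outputs is of order $M_A(\delta_\varepsilon)$, where $\delta_\varepsilon=\max\{\varepsilon,(\lambda_p\varepsilon)^{q/(2q-2)}\}$. Gaussian noise multiplies it by an explicit factor.
2. In the same range, one algorithm is optimal up to constants near every objective that has interior solutions and satisfies the conditions with some slack. Its budget is governed by a covering number of the graph of the optimal solution.
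3. With exact outputs, the worst case over $A$ has the exponent $\gamma$ of the abstract. This exponent increases strictly with $p$. For every fixed $q$ it tends to $d/2$, the exponent of the nearest-neighbor rate. Fixed simulation designs need a strictly larger exponent. When $d\ge2$, so does every predictor fitted to optimal solutions on a uniform grid.

Section 2 gives the model and the algorithm. Section 3 proves the upper and lower bounds, Section 4 compares them with the two standard approaches, and Section 5 concludes.

## 2 PROBLEM SETTINGS AND ALGORITHMS

We consider

$$\theta^*(x)=\arg\min_{\theta\in\Theta}f(\theta,x),\qquad x\in\mathscr X,$$

under the following conditions.

**Condition 1** The sets $\Theta\subset\mathbb R^p$ and $\mathscr X\subset\mathbb R^d$ are compact and convex with nonempty interiors. The objective is defined, and may be simulated, on the open Euclidean $1$-neighborhood $D$ of their product.

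**Condition 2** For an integer $q\ge3$ and a constant $L>0$, we have $f\in C^q(D)$, and the $q$th derivative of $f$ in $(\theta,x)$ has norm at most $L$.

**Condition 3** For a constant $\kappa>1$, we have $A\preceq\nabla^2_\theta f\preceq\kappa A$ on $D$, where $A$ has eigenvalues $1\ge\lambda_1\ge\dots\ge\lambda_p>0$.

**Condition 4** Either $\Theta$ is a polytope, or $\theta^*(x)$ is in the interior of $\Theta$ for every $x\in\mathscr X$.

Let $\mathscr F(A)$ be the class of such objectives. Condition 3 does not bound the condition number of the Hessian. For example, it holds for $f(\theta,x)=\mathbb E[g(\xi^{\mathrm T}\theta,x)]$ with $A=\mathbb E[\xi\xi^{\mathrm T}]$ if $0\prec A\preceq I$ and the second derivative of $g$ in its first argument lies in $[1,\kappa]$.

A simulation call at a point of $D$ returns the value of $f$ plus an independent $N(0,\sigma^2)$ error, where $\sigma\ge0$. An algorithm knows $\sigma$ and the parameters of the class. It makes its calls adaptively, possibly at random, and outputs a rule $\hat\theta:\mathscr X\to\Theta$ with optimality gap $\Delta(x)=f(\hat\theta(x),x)-f(\theta^*(x),x)$.

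**Definition 1** Let $0<\varepsilon\le1/2$ and $0<\alpha\le1/10$. The budget $N^*(\mathscr G)$ of a class $\mathscr G$ is the least $N$ for which some algorithm with at most $N$ calls achieves $\Pr\{\sup_{x\in\mathscr X}\Delta(x)\le\varepsilon\}\ge1-\alpha$ for every $f\in\mathscr G$.

The positive constants $c$ and $C$, and those implied by $\asymp$, may depend on $p,d,q,L,\kappa,\Theta$ and $\mathscr X$. They never depend on $A,f,\varepsilon,\alpha$ or $\sigma$. We write $\beta=1-2/q$ and $\|v\|_A^2=v^{\mathrm T}Av$. Condition 3 gives

$$f(\theta,x)-f(\theta^*(x),x)\ge\tfrac12\|\theta-\theta^*(x)\|_A^2,\qquad\theta\in\Theta. \tag{2}$$

### 2.1 Cells and Local Polynomials

Rotate the decision space so that $A$ is diagonal. Write $z=(x,\theta)=(z_{1-d},\dots,z_0,z_1,\dots,z_p)$ and $f(z)=f(\theta,x)$, and recall that $\lambda_j=1$ for $j\le0$. For a level $\delta\in(0,1]$, let

$$w_j(\delta)=\min\big\{1,\ \max\{\delta^{1/q},(\delta/\lambda_j)^{1/2}\}\big\}.$$

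The *cells of level* $\delta$ are the closed boxes of a grid with sides $hw_j(\delta)$, where $h=1/(5\sqrt{p+d})$. The *cell coordinates* $u$ of a cell $B$ map it onto $[-1/2,1/2]^{p+d}$. We write $B^t=\{\|u\|_\infty\le t\}$. If $B^1$ meets $\mathscr X\times\Theta$, then $B^3\subset D$.

**Definition 2** The solution graph is $\Gamma_f=\{(x,\theta^*(x)):x\in\mathscr X\}$. The number of cells of level $\delta$ that meet it is $n_f(\delta)$.

At level $\delta$, call coordinate $j$ *stiff* if $\lambda_j\ge\delta^\beta$, *soft* if $\delta\le\lambda_j<\delta^\beta$, and *flat* if $\lambda_j<\delta$. The corresponding values of $w_j(\delta)$ are $\delta^{1/q}$, $(\delta/\lambda_j)^{1/2}$ and $1$. Covariates are always stiff.

On each cell we interpolate by polynomials that have total degree at most $q-1$ in the stiff coordinates and are affine in the others. The nodes form a product of two unisolvent sets, which are fixed in cell coordinates. We denote the interpolant of $f$ by $P_B$. The functions $\phi_B=\prod_j(1-|u_j|)_+$ form a partition of unity.

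### 2.2 Algorithm Procedure

The algorithm alternates between fitting the objective and shrinking the region that may contain the solution graph. Given a final level $\delta$, let $\delta_k=2^{K-k}\delta$ for $k=0,\dots,K$, where $\delta_0\in(1/2,1]$. Let $V$ be the total number of nodes in the cells $B$ of these levels for which $B^1$ meets $\mathscr X\times\Theta$. Then $V\le C\delta^{-(p+d)/q}$. The constant $R$ is specified in the proof of Theorem 1.

**Algorithm 1** Offline Simulation.

Set $r=\max\{1,\lceil2\sigma^2\delta^{-2}\log(2V/\alpha)\rceil\}$ and $E_0(x)=\Theta$. For $k=0,\dots,K$:

1. Call a cell $B$ of level $\delta_k$ *active* if $B^1$ meets $\{x\}\times E_k(x)$ for some $x\in\mathscr X$.
2. Average $r$ calls at each node of each active cell. Let $\hat P_B$ interpolate the averages, and store $\hat f_k=\sum_{B\text{ active}}\phi_B\hat P_B$.
3. Define $\theta_k(x)$ as the lexicographically smallest minimizer of $\hat f_k(\cdot,x)$ on $E_k(x)$. Set $E_{k+1}(x)=\{\theta\in\Theta:\|\theta-\theta_k(x)\|_A^2\le R\delta_k\}$.

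**Algorithm 2** Online Application.

Given $x$, compute $\theta_0(x),\dots,\theta_K(x)$ from the stored functions, and output $\hat\theta(x)=\theta_K(x)$.

The online stage makes no simulation calls. Throughout the paper we count simulation calls only, and not arithmetic on the stored polynomials.

## 3 OPTIMAL BUDGET AND SIZE OF THE SOLUTION GRAPH

Section 3.1 shows that the budget of a given problem is governed by $n_f$. Section 3.2 finds the largest possible $n_f$, and Section 3.3 combines the two results. Section 3.4 treats prediction intervals. We use the notation

$$e(\delta)=\min\{\delta,\ \delta^{2-2/q}/\lambda_p\},\qquad S=1+\sigma^2\delta_\varepsilon^{-2}\log\frac1{\alpha\varepsilon}.$$

Notice that $e(\delta_\varepsilon)=\varepsilon$ and that $e(\delta)/\delta$ is nondecreasing.

### 3.1 Budget of a Given Problem

**Lemma 1** *Let $f\in\mathscr F(A)$, and let $B$ be a cell of level $\delta$ with $B^3\subset D$. Then $\|f-P_B\|_{C^2(B^2)}\le C\delta$ in cell coordinates.*

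*Proof.* Write $u=(a,b)$, where $a$ contains the stiff coordinates, and let $F=f/\delta$. The derivatives of $F$ of order $q$ in $a$ are bounded by Condition 2. Its second derivatives in $b$ are also bounded, because $|\partial_{\theta_i}\partial_{\theta_j}f|\le\kappa\sqrt{\lambda_i\lambda_j}$ and $\lambda_jw_j^2\le\delta$ for these coordinates.

Let $I_a$ and $I_b$ be the two interpolation operators. By Taylor's theorem,

$$G=(f-P_B)/\delta=(F-I_aF)+I_a(F-I_bF)$$

is bounded on $B^3$. It has the same $q$th derivatives in $a$ and the same second derivatives in $b$ as $F$. Hence its Taylor polynomials of degree $q-1$ in $a$ and degree $1$ in $b$ are bounded on a cube, and so have bounded coefficients. This bounds all derivatives of $G$ of order at most $q$ in $a$ alone, and of order at most $2$ in $b$ alone.

It remains to bound a mixed derivative $\partial_{a_i}\partial_{b_j}G$ at a point of $B^2$. Let $m_k$ be the mixed central difference quotient there, with step $s_k=4^{-k}$ in $a_i$ and step $t_k=8^{-k}$ in $b_j$. Since $q\ge3$, the central quotient in $a_i$ is within $Cs_k^2$ of $\partial_{a_i}G$. The one in $b_j$ is within $Ct_k$ of $\partial_{b_j}G$. Changing one step at a time gives

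$$|m_{k+1}-m_k|\le C\big(s_k^2/t_{k+1}+t_k/s_k\big)\le C2^{-k}.$$

As $|m_0|\le C$ and $m_k\to\partial_{a_i}\partial_{b_j}G$, the claim follows. □

**Lemma 2** *For $f\in\mathscr F(A)$ and $\tau,\delta\in(0,1]$,*

$$c\tau^{-1/q}n_f(\delta)\le n_f(\tau\delta)\le C\tau^{-(p+d)/2}n_f(\delta).$$

*Proof.* The upper bound holds because $w_j(\tau\delta)\ge\tau^{1/2}w_j(\delta)$.

For the lower bound, let $I$ be the set of coordinates that are not flat at level $\delta$. For $j\in I$ we have $w_j(\tau\delta)\le\tau^{1/q}w_j(\delta)$. In each cell counted by $n_f(\delta)$, choose $z\in\Gamma_f$, and put

$$U=\{z':|z'_j-z_j|<aw_j(\delta)\text{ for all }j\in I\},$$

where $a$ is the inradius of $\mathscr X$. The graph is path connected, since $\theta^*$ is continuous, and it is not contained in $U$. A path in $\Gamma_f$ from $z$ to its first exit from $U$ meets at least $c\tau^{-1/q}$ cells of level $\tau\delta$. Each such cell meets at most $C$ of the closures $\bar U$, because a flat coordinate has only boundedly many cell positions. □

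**Theorem 1** *Run Algorithms 1 and 2 with $\delta=c\delta_\varepsilon$ for a sufficiently small constant $c$. For every $f\in\mathscr F(A)$, with probability at least $1-\alpha$, we have $\sup_x\Delta(x)\le\varepsilon$ and the number of calls is at most $Cn_f(\delta_\varepsilon)S$.*

*Proof.* By the Gaussian tail bound and a union bound over the $V$ nodes, with probability at least $1-\alpha$ all averages have errors at most $\delta$. We work on this event.

On $\{x\}\times E_k(x)$ we have $\hat f_k-f=\sum_B\phi_B(\hat P_B-f)$. By Lemma 1, this function is bounded by $C_1\delta_k$, where $C_1$ does not depend on $R$. Its Lipschitz constant in $\theta$ is at most $C\delta_k^{1-1/q}$. Set $R=4C_1$.

If $\theta^*(x)\in E_k(x)$, then $\theta_k(x)$ has gap at most $2C_1\delta_k$. By (2), $\theta^*(x)\in E_{k+1}(x)$. Hence this inclusion holds for all $k$, and $\Delta(x)\le2C_1\delta$. The Lipschitz bound and (2) also give

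$$\Delta(x)\le C\delta^{1-1/q}\|\theta_K(x)-\theta^*(x)\|\le C\delta^{1-1/q}\sqrt{2\Delta(x)/\lambda_p}.$$

Therefore $\Delta(x)\le Ce(\delta)$, which is at most $\varepsilon$ for small $c$.

Every point of $E_k(x)$ differs from $\theta^*(x)$ in coordinate $j$ by at most $C\min\{1,(\delta_k/\lambda_j)^{1/2}\}\le Cw_j(\delta_k)$. Thus at most $Cn_f(\delta_k)$ cells are active at step $k$. Lemma 2 gives $\sum_kn_f(\delta_k)\le Cn_f(\delta_\varepsilon)$. Finally, $r\le CS$ because $\delta\ge c\varepsilon$. □

For the lower bound we need room to perturb $f$. Fix $\varrho>0$, at most half the inradius of $\Theta$, and allow constants to depend on it. Call $f\in\mathscr F(A)$ *regular* if:

- Condition 2 holds with $L/2$ in place of $L$;
- $\frac{3+\kappa}4A\preceq\nabla_\theta^2f\preceq\frac{1+3\kappa}4A$;
- every $\theta^*(x)$ is at distance at least $\varrho$ from the boundary of $\Theta$.

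**Lemma 3** *There are constants $C_*\ge1$ and $c_0>0$ with the following property. Let $f$ be regular, $\varepsilon\le c_0\lambda_p$ and $\delta=C_*\delta_\varepsilon$. Then $\delta\le\lambda_p$. Let $z^1,\dots,z^J\in\Gamma_f$ be such that the boxes*

$$W_\nu=\{z:|z_j-z^\nu_j|\le w_j(\delta)\text{ for all }j\}$$

*are disjoint. Let $\mathscr X_\nu$ be the set of $x$ for which $(x,\theta^*(x))$ lies in the concentric box of one quarter the size. There are functions $\psi_\nu$, supported in the interior of $W_\nu$ and bounded by $\delta$, such that the following hold.*

*(a) For every $\omega\in\{-1,1\}^J$, the function $f_\omega=f+\sum_\nu\omega_\nu\psi_\nu$ belongs to $\mathscr F(A)$.*

*(b) If $x\in\mathscr X_\nu$ and $\theta\in\Theta$ has gap at most $\varepsilon$ for $f_\omega(\cdot,x)$, then $\omega_\nu=-\operatorname{sign}\partial_{\theta_p}f(\theta,x)$.*

*Proof.* We choose a small constant $b\le1$, then $C_*=3\kappa^2/b^2$, and then $c_0\le C_*^{-2}$. Since $\delta_\varepsilon\le\sqrt{c_0}\lambda_p$, we have $\delta\le\lambda_p$. Hence $w_j^q\ge\delta$ and $\lambda_jw_j^2\ge\delta$ for all $j$, where $w_j=w_j(\delta)$.

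Fix a smooth function $\chi$ with values in $[0,1]$, supported in $(-1,1)^{p+d}$ and equal to $1$ on $[-1/2,1/2]^{p+d}$. Put $v_j=(z_j-z_j^\nu)/w_j$ and $\psi_\nu=b\delta v_p\chi(v)$. The $q$th derivatives of $\psi_\nu$ are at most $Cb$, and $|\partial_{\theta_i}\partial_{\theta_j}\psi_\nu|\le Cb\sqrt{\lambda_i\lambda_j}$. So $f_\omega$ satisfies Conditions 2 and 3 for small $b$.

By (2), the minimizer $\theta_\omega(x)$ of $f_\omega(\cdot,x)$ satisfies $\|\theta_\omega(x)-\theta^*(x)\|_A^2\le4b\delta$. For small $b$ it is therefore interior to $\Theta$, which proves (a). It is also within $w_j/8$ of $\theta^*(x)$ in each coordinate.

For $x\in\mathscr X_\nu$, it follows that $f_\omega=f+\omega_\nu b\delta v_p$ near $(x,\theta_\omega(x))$. The first-order condition gives

$$\partial_{\theta_p}f(\theta_\omega(x),x)=-\omega_\nu b\delta/w_p.$$

A decision with gap at most $\varepsilon$ is within $\sqrt{2\varepsilon}$ of $\theta_\omega(x)$ in $\|\cdot\|_A$. By Condition 3 and the Cauchy–Schwarz inequality, moving to it changes $\partial_{\theta_p}f$ by at most $\kappa\sqrt{2\lambda_p\varepsilon}$. This is less than $b\delta/w_p$, because $\delta^2/(\lambda_pw_p^2)=e(\delta)\ge C_*\varepsilon$. The sign is therefore unchanged. □

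We combine Lemma 3 with standard testing arguments (Tsybakov 2009). Consider an algorithm that makes at most $N$ calls, of which $N_\nu$ fall in $W_\nu$. Let $\mathbb P_\omega$ be the law of its observations and output under $f_\omega$, and let $\omega^\nu$ be $\omega$ with its $\nu$th sign reversed. Coupling and the chain rule give

$$\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^\nu})\le\mathbb E_\omega N_\nu,\qquad \mathrm{KL}(\mathbb P_\omega\,\|\,\mathbb P_{\omega^\nu})\le2\delta^2\sigma^{-2}\,\mathbb E_\omega N_\nu, \tag{3}$$

where the second bound applies when $\sigma>0$.

**Theorem 2** *Let $f$ be regular and $\varepsilon\le c_0\lambda_p$, with $c_0$ a sufficiently small constant. Let $\mathscr U_f=\{g\in\mathscr F(A):\sup_D|g-f|\le C_*\delta_\varepsilon\}$. Then*

$$N^*(\mathscr U_f)\asymp n_f(\delta_\varepsilon)\,S.$$

*Algorithms 1 and 2 attain this order, in the sense of Theorem 1, without knowing $f$.*

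*Proof.* For $g\in\mathscr U_f$, the minimizers of $g$ and $f$ are within $C\sqrt{\delta_\varepsilon}$ in $\|\cdot\|_A$ by (2). Hence $n_g(\delta_\varepsilon)\le Cn_f(\delta_\varepsilon)$. The upper bound follows by stopping the algorithm if it exceeds the budget in Theorem 1.

For the lower bound, take a maximal family of disjoint boxes in Lemma 3. Their doubles cover $\Gamma_f$, so $J\ge cn_f(\delta)\ge cn_f(\delta_\varepsilon)$ by Lemma 2. Apply Lemma 3(b) at the covariate values of $z^1,\dots,z^J$. An algorithm that is reliable on $\mathscr U_f$ then yields an estimate $\hat\omega$ with $\mathbb P_\omega\{\hat\omega=\omega\}\ge1-\alpha$ for all $\omega$. Each total variation distance in (3) is thus at least $0.8$, and so $N\ge0.8J$.

Now let $\sigma>0$. The average of $\mathbb P_{\omega^\nu}\{\hat\omega=\omega\}$ over $(\omega,\nu)$ is at most $\alpha/J$. The data processing inequality gives

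$$\mathrm{KL}(\mathbb P_\omega\,\|\,\mathbb P_{\omega^\nu})\ge-0.9\log\mathbb P_{\omega^\nu}\{\hat\omega=\omega\}-\log2.$$

Averaging, and using (3) and Jensen's inequality, we obtain

$$\frac{2\delta^2N}{\sigma^2J}\ge0.9\log\frac J\alpha-\log2\ge\frac12\log\frac J\alpha.$$

The graph projects onto $\mathscr X$, so $J\ge c\delta^{-d/q}\ge c\varepsilon^{-d/(2q)}$. For small $c_0$ this gives $\log J\ge c\log(1/\varepsilon)$, and hence $N\ge cJS$. □

### 3.2 Size of the Solution Graph

The derivatives of $\theta^*$ are not bounded uniformly in $A$, so the graph may fold many times. The key fact is that its size inside a single cell is nevertheless bounded. We use the algebraic lemma of Yomdin (1987) and Gromov (1987), in the form proved by Binyamini and Novikov (2021).

**Lemma 4 (Yomdin–Gromov)** *Let $\Sigma\subset[0,1]^m$ be a semialgebraic set of dimension at most $d$. It is the union of the images of finitely many maps $(0,1)^d\to\Sigma$ of $C^2$ norm at most $1$. Their number is bounded in terms of $m$, $d$ and the number and degrees of the defining polynomials, independently of the coefficients.*

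**Lemma 5** *Let $f\in\mathscr F(A)$, let $B$ be a cell of level $\delta$, and let $\eta\in(0,1]$. Then $\Gamma_f\cap B$ is a union of at most $C\eta^{-d}$ sets, in each of which every coordinate $j$ varies by at most $C\eta\max\{\delta^{1/q},(\delta/\lambda_j)^{1/2}\}$.*

*Proof.* Write $B=B_x\times B_\theta$. If $\Theta$ is a polytope, it suffices to treat the graph points for which $\theta^*(x)$ lies in the relative interior of a given face $\Phi$. Otherwise, let $\Phi=\mathbb R^p$. Let $Y$ be the set of covariate values of these points, which we may assume nonempty, and let $T$ be the linear space parallel to $\Phi$.

For $x\in Y$, the gradient in $\theta$ at $\theta^*(x)$ is orthogonal to $T$. Therefore, whenever $\theta-\theta^*(x)\in T$ and $(x,\theta)\in D$,

$$\tfrac12\|\theta-\theta^*(x)\|_A^2\le f(\theta,x)-f(\theta^*(x),x)\le\tfrac\kappa2\|\theta-\theta^*(x)\|_A^2. \tag{4}$$

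*Step 1: an algebraic approximation of the graph.* For $x\in B_x$, let $\bar\theta(x)$ be the lexicographically smallest minimizer of $P_B(\cdot,x)$ on $\Phi\cap B_\theta$. Put $y(x)=(x,\bar\theta(x))$. By Lemma 1 and (4), there is a constant $C_2$ such that, for all $x\in Y$, the difference $\theta^*(x)-\bar\theta(x)$ belongs to

$$Z=\{\zeta\in T\cap(B_\theta-B_\theta):\|\zeta\|_A^2\le C_2\delta\}.$$

For $y\in B$ and $\zeta\in Z$, let $y+\zeta\in B^{3/2}$ denote $y$ with its decision part shifted by $\zeta$. Define

$$g_\zeta(y)=\frac{f(y+\zeta)-f(y)}\delta,\qquad Q_\zeta(y)=\frac{P_B(y+\zeta)-P_B(y)}\delta.$$

Lemma 1 gives $\|g_\zeta-Q_\zeta\|_{C^2(B)}\le C$ in cell coordinates. By (4), $|g_\zeta(y(x))|\le C$ for all $x\in Y$ and all $\zeta\in Z$. Hence $|Q_\zeta(y(x))|\le C_3$ for these $x$ and $\zeta$, although the coefficients of $Q_\zeta$ may be arbitrarily large.

*Step 2: charts.* The polynomials $Q_\zeta$, $\zeta\in Z$, form a compact set in a space of bounded dimension. Choose from this set a basis $Q_1,\dots,Q_m$ of its span with the largest absolute determinant. By Cramer's rule, each $Q_\zeta$ is a combination of the $Q_i$ with coefficients in $[-1,1]$. With $y$ in cell coordinates, put

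$$\Sigma=\big\{\big(y(x),Q_1(y(x)),\dots,Q_m(y(x))\big):x\in B_x,\ |Q_i(y(x))|\le C_3\text{ for all }i\big\}.$$

This set lies in a cube of bounded size and has dimension at most $d$. By quantifier elimination, it is semialgebraic with a bounded number of defining polynomials of bounded degree. Lemma 4 covers it by at most $C$ maps of $C^2$ norm at most $C$.

Fix one of these maps, and denote its $y$-component by $y_t$, $t\in(0,1)^d$. The functions $Q_i(y_t)$ are its other components. Consequently,

$$G_\zeta(t)=g_\zeta(y_t)=Q_\zeta(y_t)+(g_\zeta-Q_\zeta)(y_t)$$

has gradient and Hessian bounded by a constant $\Lambda$, uniformly in $\zeta\in Z$.

*Step 3: covering within a chart.* Every graph point under consideration has the form $y_t+\zeta$ for one of the maps. Take two points $y_t+\zeta$ and $y_{t'}+\zeta'$ from the same map. By (4), $G_{\zeta'}(t)-G_\zeta(t)\ge\|\zeta-\zeta'\|_A^2/(2\delta)$. Adding the symmetric inequality and using Taylor's theorem gives

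$$\|\zeta-\zeta'\|_A^2/\delta\le\langle\nabla G_\zeta(t)-\nabla G_{\zeta'}(t'),\,t'-t\rangle+\Lambda\|t-t'\|^2.$$

Label the first point by $v=(\Lambda+1)t-\nabla G_\zeta(t)$, and the second by the corresponding $v'$. Then

$$\|t-t'\|^2+\|\zeta-\zeta'\|_A^2/\delta\le\langle v-v',t-t'\rangle.$$

It follows that $\|t-t'\|\le\|v-v'\|$ and $\|\zeta-\zeta'\|_A\le\sqrt\delta\,\|v-v'\|$. The labels lie in a bounded subset of $\mathbb R^d$, which we divide into $C\eta^{-d}$ cubes of side $\eta$. Within one cube, coordinate $j$ of $y_t+\zeta$ varies by at most $C\eta w_j(\delta)+C\eta(\delta/\lambda_j)^{1/2}$. □

Step 3 adapts the parametrization of monotone graphs by Minty (1962) and the covering argument of Dudley (1974). Steps 1 and 2 make that argument uniform in $A$.

**Theorem 3** *For every $f\in\mathscr F(A)$ and $\delta\in(0,1]$, we have $n_f(\delta)\le CM_A(\delta)$. For every $\delta\le\lambda_p$, there is a regular $f_0\in\mathscr F(A)$ with $n_{f_0}(\delta)\ge cM_A(\delta)$.*

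*Proof.* *Upper bound.* Cut $[\delta,1]$ at the points $\lambda_j$ and $\lambda_j^{1/\beta}$, $1\le j\le p$. This gives at most $2p+1$ intervals. Inside one of them, say $[\tau\delta',\delta']$, no coordinate changes type. In increasing order of index, the coordinates are stiff, then soft, then flat. Let $m$ be the number of soft coordinates, and let $k\ge0$ be the last index that is not flat.

Across this interval, the three kinds of sides shrink by the factors $\tau^{1/q}$, $\tau^{1/2}$ and $1$. Apply Lemma 5 to each cell of level $\delta'$ that meets the graph.

- With $\eta=\tau^{1/2}$, each of the resulting sets meets at most $C$ cells of level $\tau\delta'$.
- With $\eta=\tau^{1/q}$, each meets at most $C\tau^{-m\beta/2}$ such cells.

Since $d/2=d/q+d\beta/2$, the better choice gives

$$n_f(\tau\delta')\le C\tau^{-d/q-\min\{m,d\}\beta/2}\,n_f(\delta').$$

Now consider $M_A(t)$ for $t$ in the same interval. The factors of (1) with $i\le k$ are constant, and those with $i>k+d$ equal $1$. The remaining factors are $1/w_j(t)$ for $k-d<j\le k$. Exactly $\min\{m,d\}$ of these coordinates are soft, so

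$$M_A(\tau\delta')=\tau^{-d/q-\min\{m,d\}\beta/2}M_A(\delta'). \tag{5}$$

Multiplying over the intervals proves the bound, because $n_f(1)\le C$ and $M_A(1)=1$.

*Lower bound.* Put the origin at the centers of largest balls in $\mathscr X$ and $\Theta$. Let $\ell_i=\max\{\mu_i^{1/q},(\mu_i/\mu_{i-d})^{1/2}\}\le1$, so that $M_A(\delta)=\prod_i\ell_i^{-1}$. For a small constant $b\in(0,1)$, define

$$f_0(z)=\frac{1+\kappa}4\sum_{i=1}^p\lambda_i\Big(z_i-b\sin\frac{z_{i-d}}{\ell_i}\Big)^2. \tag{6}$$

Subtract $\frac{1+\kappa}4\lambda_iz_i^2$ from the $i$th term. The remainder has $q$th derivatives at most $Cb\lambda_i\ell_i^{-q}\le Cb$ on $D$. Its Hessian in $\theta$ vanishes if $i\le d$. Otherwise, its only nonzero entries are the mixed entry in positions $i$ and $i-d$ and the diagonal entry in position $i-d$. These are bounded by

$$Cb\lambda_i/\ell_i\le Cb\sqrt{\lambda_i\lambda_{i-d}}\qquad\text{and}\qquad Cb\lambda_i/\ell_i^2\le Cb\lambda_{i-d},$$

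respectively. The optimal solution is given recursively by $z_i=b\sin(z_{i-d}/\ell_i)$ and has norm at most $b\sqrt p$. Thus $f_0$ is regular for small $b$.

Choose $0<a\le1/4$ with $[-2a,2a]^d\subset\mathscr X$. Put $a_j=a$ for $j\le0$ and $a_j=ba_{j-d}/\pi$ for $j\ge1$. Starting from $z_i=0$ for $i>p$, define for $j=p,p-1,\dots,1-d$

$$z_j=\ell_{j+d}\big(\arcsin(z_{j+d}/b)+2\pi k_j\big),\qquad k_j\in\mathbb Z,\quad 2\pi|k_j|\ell_{j+d}\le a_j/2. \tag{7}$$

Since $|\arcsin t|\le\pi|t|/2$, downward induction gives $|z_j|\le a_j$. Every resulting point lies on $\Gamma_{f_0}$. There are at least $c/\ell_{j+d}$ choices of each $k_j$, and hence at least $cM_A(\delta)$ points.

For two different choices, consider the largest $j$ at which the $k_j$ differ. In this coordinate the points differ by at least $2\pi\ell_{j+d}\ge2\pi w_j(\delta)$. So no cell contains two of them. □

**Remark 1** In (6), each decision variable oscillates as a function of a covariate or of a variable with at least as much curvature. That curvature keeps the objective convex, and the frequencies multiply along each chain. Chained oscillations also appear in Nesterov's nonconvex Chebyshev–Rosenbrock functions (Gürbüzbalaban and Overton 2012), and recursively folded solution paths appear in Mairal and Yu (2012).

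### 3.3 Minimax Budget

**Theorem 4** *For every $A$, every $\sigma\ge0$, every $\alpha\in(0,1/10]$ and every $0<\varepsilon\le c_0\lambda_p$,*

$$N^*(\mathscr F(A))\asymp M_A(\delta_\varepsilon)\Big(1+\frac{\sigma^2}{\delta_\varepsilon^2}\log\frac1{\alpha\varepsilon}\Big),\qquad\delta_\varepsilon=\max\big\{\varepsilon,(\lambda_p\varepsilon)^{q/(2q-2)}\big\}.$$

*Proof.* The upper bound follows from Theorems 1 and 3. For the lower bound, apply Theorem 2 to the function $f_0$ of Theorem 3 at level $\delta_\varepsilon$. □

**Theorem 5** *For all sufficiently small $\varepsilon$,*

$$\sup_{A:\ \varepsilon\le c_0\lambda_p}N^*(\mathscr F(A))\asymp\varepsilon^{-\gamma}\Big(1+\frac{\sigma^2}{\varepsilon^2}\log\frac1{\alpha\varepsilon}\Big),\qquad\gamma=\frac1q\sum_{j=0}^{p+d-1}\Big(1-\frac2q\Big)^{\lfloor j/d\rfloor}.$$

*Proof.* Group the factors of (1) by the residue of $i$ modulo $d$. For a group $i_1<\dots<i_s$, put $a_t=\log(1/\mu_{i_t})$ and $a_0=0$. Then $a_s=\log(1/\delta)$. The logarithm of the $t$th factor is

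$$\min\Big\{\frac{a_t}q,\frac{a_t-a_{t-1}}2\Big\}\le\beta^{t-1}\frac{a_t}q+(1-\beta^{t-1})\frac{a_t-a_{t-1}}2=\frac{(1-\beta^t)a_t-(1-\beta^{t-1})a_{t-1}}2.$$

These bounds sum to $\frac12(1-\beta^s)a_s=\frac{a_s}q\sum_{t=0}^{s-1}\beta^t$. Summing over the groups gives $M_A(\delta)\le\delta^{-\gamma}$. Since $\delta_\varepsilon\ge\varepsilon$, Theorem 4 gives the upper bound.

Equality holds when $a_t=\beta^{s-t}a_s$ for $t\ge1$. At $\delta=\varepsilon$, this corresponds to the spectrum

$$\lambda_i=\varepsilon^{\beta^{\lceil(p+1-i)/d\rceil}},\qquad i=1,\dots,p. \tag{8}$$

Here $\lambda_p=\varepsilon^\beta$, so $\delta_\varepsilon=\varepsilon$, and $\varepsilon\le c_0\lambda_p$ for small $\varepsilon$. Theorem 4 gives the lower bound. □

**Remark 2** For $A=I$ and $\sigma=0$, Theorem 4 gives the budget $\varepsilon^{-d/(2q-2)}$. This is the kernel ridge rate of Luo et al. (2024), now measured in simulation calls. Every fixed $A$ has this exponent as $\varepsilon\to0$, whereas $\gamma$ is the best exponent that holds uniformly in $A$. For $A=I$ and fixed $\sigma>0$, the exponent is $(2q+d)/(2q-2)$. Formally setting $d=0$ recovers the rate of Polyak and Tsybakov (1990).

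**Remark 3** When $\sigma=0$, the upper bound in Theorem 4 does not require knowledge of $A$. We may take $c_0\le1/2$. Interpolation on one sufficiently small cube uses boundedly many calls and gives a Hessian estimate $\hat H$ with error at most $\varepsilon\le\lambda_p/2$. Then $\hat A=\hat H/(2\kappa)$ satisfies $\hat A\preceq A\preceq4\kappa\hat A$. Running the algorithm with $\hat A$ and $4\kappa^2$ changes the bound only by a constant factor.

### 3.4 Prediction Intervals

Luo et al. (2024) measure reliability by the coverage $\Pr\{\Delta(X)\le\varepsilon\}$ for a random covariate $X$. Theorem 1 guarantees coverage $1-\alpha$ for every covariate distribution, with the probability also taken over the simulation noise. At a fixed and sufficiently high coverage level, the weaker requirement saves at most a logarithmic factor.

**Proposition 1** *There is a constant $\alpha_0>0$ with the following property. Let $\varepsilon\le c_0\lambda_p$, and let $X$ be uniform on $\mathscr X$ and independent of the simulations. If an algorithm with at most $N$ calls achieves $\Pr\{\Delta(X)\le\varepsilon\}\ge1-\alpha_0$ for every $f\in\mathscr F(A)$, then $N\ge cM_A(\delta_\varepsilon)(1+\sigma^2/\delta_\varepsilon^2)$.*

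*Proof.* Apply Lemma 3 to $f_0$ and the points (7) at level $\delta=C_*\delta_\varepsilon$. Their boxes are disjoint, and $J\ge cM_A(\delta)\ge cM_A(\delta_\varepsilon)$ by (5).

Let $s_j=\ell_{j+d}\ell_{j+2d}\cdots$, where the indices run up to $p+d$. We have $\ell_{j+d}=w_j(\delta)$ if $j+d>p$, and $\ell_{j+d}w_{j+d}(\delta)\le w_j(\delta)$ otherwise. Hence $s_j\le w_j(\delta)$.

On the graph, changing $z_j$ by at most $as_j$ changes $z_{j+d}$ by at most $as_{j+d}$. Each $\mathscr X_\nu$ therefore contains a box with half-sides $as_j$, $j\le0$. These boxes are disjoint, and each has volume $(2a)^d/M_A(\delta)$.

Suppose that $N\le\frac J4\max\{1,\sigma^2/\delta^2\}$. By (3) and Pinsker's inequality, the average total variation distance over $(\omega,\nu)$ is at most $1/2$. The signs decoded by Lemma 3(b) are then wrong with probability at least $1/4$, on average over $\omega$, $\nu$ and $x$ in the $\nu$th box. For some $\omega$,

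$$\Pr\{\Delta(X)>\varepsilon\}\ge\frac{J(2a)^d}{4M_A(\delta)\operatorname{vol}(\mathscr X)}\ge c.$$

Any $\alpha_0$ smaller than this constant has the stated property. □

## 4 COMPARISON OF THE TWO PREDICTIVE MODELS

We now compare the optimal budget with the two standard approaches, each on its usual design.

**Proposition 2** *Let $\sigma=0$ and let $\varepsilon$ be sufficiently small. Require the guarantee of Definition 1, and take the worst case over the classes $\mathscr F(A)$ in Theorem 5.*

*(a) If all simulation points are chosen before any output is seen, the required number of calls is of order $\varepsilon^{-(p+d)/q}$.*

*(b) If a predictor uses only the exact optimal solutions and optimal values on a uniform covariate grid, it requires at least $c\varepsilon^{-d(1-\beta^{p+1})/2}$ grid points.*

*The first exponent exceeds $\gamma$, and so does the second when $d\ge2$.*

*Proof.* (a) For the upper bound, fit all cells $B$ of level $c\varepsilon$ for which $B^1$ meets $\mathscr X\times\Theta$, and minimize the fit over $\Theta$. By Lemma 1 the gap is at most $\varepsilon$ for small $c$.

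For the lower bound, take $A=\varepsilon^\beta I$. The boxes in Lemma 3 then have sides of order $\varepsilon^{1/q}$. There are $c\varepsilon^{-(p+d)/q}$ disjoint boxes of this size with centers $(x^0,\theta^0)\in\mathscr X\times\Theta$ such that $\theta^0$ is at distance at least $\varrho$ from the boundary. Each center lies on the graph of the regular objective $\frac{1+\kappa}4\|\theta-\theta^0\|_A^2$. By Lemma 3 with $J=1$ and (3), each box must contain at least $0.8$ design points in expectation. The design does not depend on the objective, so these requirements add.

(b) Use (6)–(8) with $d=1$, at level $C_*\varepsilon$, and regard the objectives as depending on the first covariate only. This gives $J\ge c\varepsilon^{-(1-\beta^{p+1})/2}$ disjoint boxes $W_\nu$.

If the graph point of $f_0$ at $x$ lies outside $W_\nu$, then $f_0\pm\psi_\nu$ agree with $f_0$ near that point. By convexity, they have the same optimal solution and value at $x$. By Lemma 3 with $J=1$, a reliable predictor must distinguish these two objectives. Thus the design must contain at least $J$ distinct values of the first covariate. A uniform grid with $n$ points has at most $Cn^{1/d}$ such values.

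Finally, $\beta<1$ gives $\gamma<(p+d)/q$. Also, $\gamma$ is the sum of $(1-\beta^s)/2$ over the $d$ groups in the proof of Theorem 5. Each group has $s\le p+1$, and at least one inequality is strict when $d\ge2$. □

Table 1 evaluates the exponents in one example.

**Table 1:** Exponents of $1/\varepsilon$ for $d=4$, $q=6$ and exact outputs.

| | $p=1$ | $p=4$ | $p=8$ | $p=20$ |
|---|---|---|---|---|
| Optimal budget, $A=I$ | 0.40 | 0.40 | 0.40 | 0.40 |
| Optimal budget, worst $A$ | 0.78 | 1.11 | 1.41 | 1.82 |
| Objective on a fixed design, worst $A$ | 0.83 | 1.33 | 2.00 | 4.00 |
| Solutions on a grid, worst $A$ (lower bound) | 1.11 | 1.74 | 1.95 | 2.00 |

## 5 CONCLUSIONS

Under Conditions 1–4 and for $\varepsilon\le c_0\lambda_p$, this paper determines the offline budget up to factors independent of the curvature matrix, the accuracy and the noise level. The budget is governed by the size of the solution graph, and its worst case is the product (1). The decision dimension does not affect the exponent for well-conditioned problems. When the curvatures are spread over many scales, it does, and the worst-case advantage of higher smoothness disappears as $p$ grows.

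Several questions are not settled here. We have not tracked the dependence of the constants on $p$ and $d$, and we have not treated active curved constraints. The lower bound of order $\varepsilon^{-\gamma}$ also applies to the larger class of all convex objectives satisfying Condition 2, but our upper bound uses Condition 3. We do not determine the exact exponent for that larger class.
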